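\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{mythm}{Theorem}[section]
\newtheorem{mypro}{Proposition}[section]
\newtheorem{mylem}{Lemma}[section]
\newtheorem{mydef}{Definition}[section]
\newtheorem{Corollary}{Corollary}[section]
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fD}{\mathfrak{D}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bB}{\mathbf{B}}
\title{\bf Finite Dimensional HJB Equations in Stochastic Recursive Control with Delay: a Necessary and Sufficient Condition for Autonomous Lipschitz Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
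\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We determine when the value functions of a stochastic recursive control problem with delay depend on the initial path through a bounded number of linear functionals. The delay is bounded and the control set is compact. The coefficients are arbitrary time-independent, globally Lipschitz functionals of the path, and the diffusion may be controlled and degenerate. Terminal utilities are functions of a fixed linear index, such as the final state together with a moving average. We prove that a bound valid for all initial times and all terminal utilities exists if and only if the Hamiltonian is the sum of a linear delay part and a function of finitely many eigenmodes of that part. In this case we give the finite dimensional HJB equation. If the generator has a constant discount rate, one generic terminal utility suffices to decide the question. For mixed delay the criterion reduces to two matrix equations.

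\vspace{2mm}
\noindent{\bf Keywords:}\quad Stochastic recursive optimal control, delay, HJB equation, finite dimensional reduction, viscosity solution

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 34K50, 49L25, 60H10

\section{Introduction}

The state of a controlled system with delay $\delta$ is a path $\varphi$ on $[-\delta,0]$. Dynamic programming therefore leads to a Hamilton--Jacobi--Bellman (HJB) equation on a function space. Such equations have a viscosity theory, see for instance \cite{CW12,CGRR,FFS}, but computing their solutions is difficult. Many explicitly solved problems owe their solution to the fact that the value function sees only finitely many features of the path.

The best known setting is that of mixed delay, where the coefficients depend on
\begin{equation}\label{mixed}
x=\varphi(0),\qquad x_1=\int_{-\delta}^0e^{\lambda\tau}\varphi(\tau)d\tau,\qquad x_2=\varphi(-\delta).
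\end{equation}
Solvable problems of this type were found by Kolmanovskii and Maizenberg \cite{KM73}, Elsanosi, \O ksendal and Sulem \cite{EOS00}, and Chang, Pang and Yang \cite{CPY11}. Larssen and Risebro \cite{LR03} asked when the HJB equation of a delay system is finite dimensional. They worked with the ansatz $V=V(s,x,x_1)$ and obtained a system of first order partial differential equations for the coefficients. Bauer and Rieder \cite{BR05} gave conditions under which a change of variables removes the delay. Shi, Xu and Zhang \cite{SXZ15} extended \cite{LR03} to recursive utilities. For other distributed delays, Federico and Tankov \cite{FT15} showed that exponential-polynomial kernels on the half-line are sufficient for a finite dimensional Markovian representation.

Meng and Shi \cite{MS19} related the adjoint processes of a recursive problem with mixed delay to its nonsmooth value function. They take $V=V(s,x,x_1)$ as a standing hypothesis \cite[Remark 3.2]{MS19}. This raises the question of how much such a hypothesis demands. The results above either prescribe the reduced variables or give sufficient conditions. When their conditions fail, the value function could still be a function of other averages of the path. These averages could be numerous, and could vary with time and with the terminal utility. To our knowledge, no necessary condition covering this possibility was available.

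We obtain such a condition and show that it is also sufficient. We assume that the coefficients are time-independent and globally Lipschitz, and that the control set is compact. The coefficients may depend on the path in any way, and no smoothness or nondegeneracy is required. The terminal utility is $\Psi(\Lambda X_T)$, where $\Lambda$ is a fixed linear index satisfying \textbf{(A2)} below, for example $x$, $x+\theta x_1$ or $(x,x_1)$. We call the Hamiltonian \emph{modal} if
\[
G(\varphi,y,p,P)=p\cdot L\varphi+\ell(\varphi,y)+\bar G\big(\Pi(\varphi,y),p,P\big),
\]
where $L,\ell$ are linear and $\Pi$ consists of finitely many eigenmodes of the linear delay system defined by $(L,\ell)$. Under these assumptions we prove the following.
\begin{itemize}
\item The value functions depend on a number of linear functionals which is bounded uniformly in the initial time and in $\Psi$ if and only if $G$ is modal. The functionals themselves may depend on both (Theorem \ref{main}).
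\item Suppose also that the generator is affine in $y$ with a constant coefficient. Then, for any single $\Psi$ in a dense $G_\delta$ set which does not depend on the system, a bound uniform in time exists if and only if $G$ is modal (Theorem \ref{generic}).
\item If $G$ is modal and $\Psi$ is Lipschitz, the value function is obtained from an explicit finite dimensional HJB equation (Theorem \ref{reduced}).
\end{itemize}
For scalar mixed delay with a constant discount rate, only two families are modal. In one the Hamiltonian is affine in the path. In the other the parameters obey the constraint that was imposed in \cite{EOS00} to obtain a solvable example (Corollary \ref{cormixed}). We also show that distributed delays which enter nonlinearly must have exponential-polynomial kernels, in the sense of Corollary \ref{corkernel}.

The main part is necessity. If the value function ignores a subspace of bounded codimension, we can choose in that subspace perturbations of the path, in general very large, whose effect on the nonlinear part of $G$ over a short horizon converges to a polynomial in time. This gives a mean value property for $G$. Liouville's theorem, together with the ellipticity of $G$ and its asymptotic convexity in $p$, then shows that $G$ is affine along this polynomial.

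Several tools are classical. Eigenmodes of linear delay equations are treated in \cite{HV93}, and their use for removing delays, like the predictor in Section 5, goes back to work such as \cite{Art82,FP86}. Lemma \ref{short} is a uniform version of the short time argument of Peng \cite{Peng92}. The proof of Lemma \ref{same} uses a cylindrical approximation of the kind found in \cite{CGRR}. A related rigidity question, for invariant manifolds of uncontrolled equations, was studied by different methods in \cite{FT03}.

Section 2 collects estimates for delayed forward-backward systems. Section 3 formulates the problem and describes modal Hamiltonians. The characterization is proved in Section 4. Section 5 derives the reduced equation and treats mixed delay, and Section 6 discusses the limits of the results.

\section{Preliminary Results}

Fix $T,\delta>0$, a compact metric space $U$ and a $d$-dimensional Brownian motion $W$. Let $\{\mathcal F^s_t\}_{t\ge s}$ be the augmented filtration of $W(\cdot)-W(s)$, and let $\mathcal U[s,T]$ be the set of $U$-valued processes which are progressively measurable for it. Put $\cC=C([-\delta,0];\R^n)$, with the supremum norm, and write $X_t=X(t+\cdot)\in\cC$. The space of symmetric $n\times n$ matrices is $\mathbb S^n$.

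Consider the system
\begin{equation}\label{sys}\left\{\begin{aligned}
dX(t)&=b(t,X_t,u(t))dt+\sigma(t,X_t,u(t))dW(t),\\
-dY(t)&=f(t,X_t,Y(t),Z(t),u(t))dt-Z(t)\cdot dW(t),\qquad t\in[s,T],\\
X_s&=\varphi,\qquad Y(T)=\Psi(\Lambda X_T),
\end{aligned}\right.\end{equation}
with $(X,Y,Z)$ taking values in $\R^n\times\R\times\R^d$, under the following assumptions.

\textbf{(A1)} The data $\fD=(b,\sigma,f)$ are jointly continuous. For some $\kappa$, they are $\kappa$-Lipschitz in $(\varphi,y,z)$ and bounded by $\kappa$ at $(\varphi,y,z)=0$. We then say that $\fD$ is \emph{of class $\kappa$}.

\textbf{(A2)} The index $\Lambda:\cC\to\R^m$ is
\[
\Lambda\varphi=\Lambda_0\varphi(0)+\int_{-\delta}^0\Lambda_1(\tau)\varphi(\tau)d\tau,
\]
where the matrix $\Lambda_0$ is injective and $\Lambda_1$ has bounded variation. The function $\Psi:\R^m\to\R$ is uniformly continuous.

The index $\Lambda$ is fixed throughout. Since $Y(s)$ is deterministic, we may set
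\[
V[\fD,\Psi](s,\varphi)=\sup_{u(\cdot)\in\mathcal U[s,T]}Y(s).
\]
The \emph{Hamiltonian} of $\fD$ is $G=\max_{u\in U}H$, where
\[
H(t,\varphi,y,p,P,u)=\tfrac12\operatorname{tr}\big[\sigma\sigma^\top(t,\varphi,u)P\big]+p\cdot b(t,\varphi,u)+f\big(t,\varphi,y,\sigma^\top(t,\varphi,u)p,u\big).
\]

We use the following standard facts, see \cite{Moh84,PR14}.

\begin{mylem}\label{standard}
Under \textbf{(A1)} and \textbf{(A2)}, system \eqref{sys} has a unique solution. For $q\ge2$ and $s\le t\le t'\le T$,
\[
\E\sup_{s\le r\le T}\|X_r\|^q\le C(1+\|\varphi\|^q),\qquad
\E\sup_{t\le r\le t'}|X(r)-X(t)|^q\le C(1+\|\varphi\|^q)|t'-t|^{q/2}.
\]
If $(Y^i,Z^i)$, $i=1,2$, solve backward equations with $\kappa$-Lipschitz generators $F^i$ and terminal values $\xi^i$, then
\[
\E\Big[\sup_t|Y^1-Y^2|^2+\int_s^T|Z^1-Z^2|^2dt\Big]\le C\,\E\Big[|\xi^1-\xi^2|^2+\Big(\int_s^T|F^1-F^2|(t,Y^2,Z^2)dt\Big)^2\Big].
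\]
The constants depend only on $\kappa,T,q$ and the dimensions. In particular,
\begin{equation}\label{stab}
|V[\fD,\Psi]-V[\fD,\Psi']|\le C\|\Psi-\Psi'\|_\infty .
\end{equation}
\end{mylem}

The next result is due to Peng \cite{Peng92}. Under the present hypotheses it is the one-player case of the existence and uniqueness theorems of Buckdahn and Li \cite{BL08}.

\begin{mylem}\label{markov}
Consider a recursive control problem without delay, in any finite dimension, with compact control set. Suppose that its data satisfy \textbf{(A1)} and that its terminal function $\phi$ is Lipschitz. Then its value function is the unique continuous viscosity solution with polynomial growth of
\[
v_t+G(t,\xi,v,Dv,D^2v)=0,\qquad v(T,\cdot)=\phi .
\]
\end{mylem}

It follows that, with delay too, the value depends on the data only through the Hamiltonian.

\begin{mylem}\label{same}
Let \textbf{(A2)} hold. If $\fD$ and $\fD'$ satisfy \textbf{(A1)} and have the same Hamiltonian on $[s,T]$, then $V[\fD,\Psi](s,\cdot)=V[\fD',\Psi](s,\cdot)$.
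\end{mylem}

\begin{proof}
By \eqref{stab} we may assume that $\Psi$ is Lipschitz. Fix $\varphi$ and $\epsilon>0$. Choose a finite continuous partition of unity $\{g_j\}$ on $[s-\delta,T]$, consisting of nonzero functions whose supports have diameter at most $\epsilon$. Put $\chi_j=g_j/\int g_j$ and, for a continuous path $\omega$,
\[
Q\omega=\sum_jg_j\int_{s-\delta}^T\chi_j(r)\omega(r)dr .
\]
Then $\|Q\|\le1$ and $\|Q\omega-\omega\|_\infty\le\operatorname{osc}_\epsilon\omega:=\sup_{|r-r'|\le\epsilon}|\omega(r)-\omega(r')|$.

In the coefficients and the terminal condition of \eqref{sys}, replace $X_t$ by $(QX(\cdot\wedge t))_t$. The new system is nonanticipative and Lipschitz. Its forward solution $\tilde X$ satisfies
\[
\big\|(Q\tilde X(\cdot\wedge t))_t-X_t\big\|\le\sup_{r\le t}|\tilde X(r)-X(r)|+\operatorname{osc}_\epsilon X .
\]
By Gronwall's inequality and Lemma \ref{standard}, the value changes by at most $C\sup_{u(\cdot)}(\E|\operatorname{osc}_\epsilon X|^2)^{1/2}$. This tends to zero with $\epsilon$, by Kolmogorov's continuity estimate.

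Now put $\xi_j(t)=\int_{s-\delta}^T\chi_j(r)\tilde X(r\wedge t)dr$ and $a_j(t)=\int_t^T\chi_j(r)dr$. Then
\[
d\xi_j(t)=a_j(t)d\tilde X(t),\qquad (Q\tilde X(\cdot\wedge t))_t=\sum_jg_j(t+\cdot)\xi_j(t)=:\Gamma(t)\xi(t).
\]
So the modified problem is a problem without delay for $\xi=(\xi_j)$. Its Hamiltonian at $(t,\xi,y,(p_j),(P_{ij}))$ is
\[
G\Big(t,\Gamma(t)\xi,y,\sum_ja_j(t)p_j,\sum_{i,j}a_i(t)a_j(t)P_{ij}\Big).
\]
This function, the terminal function and $\xi(s)$ are the same for $\fD$ and $\fD'$. The modified values therefore agree by Lemma \ref{markov}. Let $\epsilon\to0$.
\end{proof}

Extend $\Lambda_1$ by zero, and let $\Lambda':\cC\to\R^m$ be integration against the finite measure $-d\Lambda_1$ on $[-\delta,0]$. Then $d\Lambda X_t=\Lambda_0dX(t)+\Lambda'X_tdt$. For $\Psi\in C_c^\infty(\R^m)$ put
\[
J\Psi(\varphi)=\big(\Psi(\Lambda\varphi),\ \Lambda_0^\top D\Psi(\Lambda\varphi),\ \Lambda_0^\top D^2\Psi(\Lambda\varphi)\Lambda_0\big)\in\R\times\R^n\times\mathbb S^n .
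\]
Let $\varepsilon(\Psi,\varphi,\kappa,h)$ be the supremum, over all data of class $\kappa$ on $[T-h,T]$, of
\begin{equation}\label{err}
\Big|V[\fD,\Psi](T-h,\varphi)-\Psi(\Lambda\varphi)-hD\Psi(\Lambda\varphi)\cdot\Lambda'\varphi-\int_{T-h}^TG(t,\varphi,J\Psi(\varphi))dt\Big| .
\end{equation}

\begin{mylem}\label{short}
For fixed $\Psi\in C_c^\infty(\R^m)$, $\varphi$ and $\kappa$, we have $\varepsilon(\Psi,\varphi,\kappa,h)=o(h)$ as $h\downarrow0$.
\end{mylem}

\begin{proof}
Let $s=T-h$ and
\[
g(t,\psi,u)=D\Psi(\Lambda\psi)\cdot\Lambda'\psi+H(t,\psi,J\Psi(\psi),u).
\]
The constants below do not depend on the control or on the data of class $\kappa$. By It\^o's formula, the pair
\[
Y^1(t)=Y(t)-\Psi(\Lambda X_t),\qquad Z^1(t)=Z(t)-\sigma^\top(t,X_t,u(t))\Lambda_0^\top D\Psi(\Lambda X_t)
\]
solves a backward equation with zero terminal value. Its generator is $\kappa$-Lipschitz and equals $g(t,X_t,u(t))$ at $(y,z)=0$. Lemma \ref{standard} gives $\E[\sup|Y^1|^2+\int_s^T|Z^1|^2dt]\le Ch^2$. Hence
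\[
\Big|Y^1(s)-\E\int_s^Tg(t,X_t,u(t))dt\Big|\le\kappa\,\E\int_s^T(|Y^1|+|Z^1|)dt\le Ch^{3/2}.
\]
Moreover,
\[
|g(t,\psi,u)-g(t,\varphi,u)|\le C(1+\|\psi\|^2)\|\psi-\varphi\|,\qquad \E\|X_t-\varphi\|^2\le C\big(h+|\operatorname{osc}_h\varphi|^2\big).
\]
Thus $Y^1(s)=\E\int_s^Tg(t,\varphi,u(t))dt+o(h)$, uniformly. The supremum of this expectation over all controls is $\int_s^T\max_ug(t,\varphi,u)dt$, as deterministic step controls show.
\end{proof}

\section{Problem Statement and Modal Hamiltonians}

From now on \textbf{(A2)} is in force, and we fix data $\fD$ satisfying

\textbf{(H1)} Assumption \textbf{(A1)} holds, and $b,\sigma,f$ do not depend on $t$.

\noindent The following additional assumption is used only where it is stated.

\textbf{(H2)} There is a constant $c_0$ such that $f(\varphi,y,z,u)=f(\varphi,0,z,u)+c_0y$.

\textbf{Problem (P).} Given $\Psi$ and $(s,\varphi)\in[0,T)\times\cC$, maximize $Y(s)$ in \eqref{sys} over $\mathcal U[s,T]$.

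We write $V^\Psi=V[\fD,\Psi]$. This is the negative of the value function in the convention of \cite{MS19}.

\begin{mydef}
The \emph{dimension} $\dim v$ of a function $v:\cC\to\R$ is the least $N$ such that $v=\tilde v\circ\Phi$ for some bounded linear map $\Phi:\cC\to\R^N$ and some function $\tilde v$. It is $\infty$ if there is no such $N$.
\end{mydef}

No regularity is asked of $\tilde v$. Some restriction on $\Phi$ is unavoidable, since otherwise one could take $\Phi=v$. The ansatz $V=V(s,x,x_1)$ implies $\dim V(s,\cdot)\le2n$.

Let $\cX=\cC\times\R$. We write $\bx=(\varphi,y)$ for points, $\ba=(\eta,r)$ for directions, and $G=G(\bx,p,P)$. A \emph{linear pair} consists of bounded linear maps $L:\cC\to\R^n$ and $\ell:\cX\to\R$, with $\ell(\varphi,y)=\ell_0\varphi+cy$. It defines the linear delay system
\begin{equation}\label{lin}
\dot\eta(t)=L\eta_t,\qquad \dot r(t)=-\ell(\eta_t,r(t)).
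\end{equation}
Let $\bS(t)$ be its solution semigroup on $\cX$, and let $S(t)$ be that of the first equation on $\cC$. Both are strongly continuous \cite{HV93}. The generator of $\bS$ is
\[
\bB(\varphi,y)=(\varphi',-\ell(\varphi,y)),\qquad D(\bB)=\{(\varphi,y):\varphi\in C^1,\ \varphi'(0)=L\varphi\}.
\]
For a given linear pair we put
\[
G_0(\bx,p,P)=G(\bx,p,P)-p\cdot L\varphi-\ell\bx .
\]

\begin{mydef}\label{defmodal}
The Hamiltonian is \emph{modal with $k$ modes}, $k\ge0$, if there are a linear pair, a bounded linear surjection $\Pi:\cX\to\R^k$, a $k\times k$ matrix $M$ and a function $\bar G$ such that
\begin{gather}
G(\bx,p,P)=p\cdot L\varphi+\ell\bx+\bar G(\Pi\bx,p,P),\label{modal}\\
\Pi\bS(t)=e^{tM}\Pi,\qquad t\ge0.\label{mode}
\end{gather}
\end{mydef}

Surjectivity is only a normalization, since $\R^k$ can be replaced by the range of $\Pi$. Condition \eqref{mode} has the following classical explicit form, see \cite{HV93,FP86}. We include the short proof.

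\begin{mylem}\label{form}
A bounded linear map $\Pi$ satisfies \eqref{mode} if and only if
\[
\Pi(\varphi,y)=K\varphi(0)+k_0y+\int_{-\delta}^0\psi(\tau)\varphi(\tau)d\tau,\qquad \psi(\tau)=\int_{[-\delta,\tau]}e^{(r-\tau)M}\nu(dr),
\]
where $\nu$ is the matrix measure representing $KL-k_0\ell_0$, and the matrix $K$ and the vector $k_0$ satisfy
\[
MK=\int_{[-\delta,0]}e^{rM}\nu(dr),\qquad Mk_0=-ck_0 .
\]
In particular, the measure representing $\Pi(\cdot,0)$ has no atom in $[-\delta,0)$.
\end{mylem}

\begin{proof}
Write $\Pi(\varphi,y)=K\varphi(0)+k_0y+\int\mu(d\tau)\varphi(\tau)$, with $\mu$ carried by $[-\delta,0)$. Condition \eqref{mode} is equivalent to $\Pi\bB=M\Pi$ on $D(\bB)$. This means that $Mk_0=-ck_0$ and
\[
\int\nu(d\tau)\varphi+\int\mu(d\tau)\varphi'=MK\varphi(0)+M\int\mu(d\tau)\varphi
\]
whenever $\varphi\in C^1$ and $\varphi'(0)=L\varphi$. The last restriction can be dropped. Indeed, for any $\varphi\in C^1$ and small $\epsilon$, it is met by $\varphi+\epsilon e^{\tau/\epsilon}z_\epsilon$ with suitable bounded $z_\epsilon\in\R^n$, and we may let $\epsilon\to0$. Thus the identity says that $\mu'+M\mu=\nu-MK\delta_0$ as distributions on $\R$, where $\delta_0$ is the Dirac mass. The only solution which vanishes to the left of $-\delta$ equals $\psi$ on $(-\delta,0)$. It vanishes to the right of $0$ exactly when $MK=\int e^{rM}\nu(dr)$.
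\end{proof}

For example, let $n=1$ and $L\varphi=a\varphi(-\delta)$. Each root $\mu$ of $\mu=ae^{-\mu\delta}$ gives the mode $\varphi(0)+a\int_{-\delta}^0e^{-\mu(\tau+\delta)}\varphi(\tau)d\tau$. For complex roots one takes real and imaginary parts.

The linear pair can be read off from $G$. Let $\cA$ be the set of $\ba\in\cX$ for which there is a \emph{slope} $(\beta,\gamma)\in\R^n\times\R$ with
\begin{equation}\label{aff}
G(\bx+w\ba,p,P)=G(\bx,p,P)+w(p\cdot\beta+\gamma)\qquad\text{for all }w\in\R\text{ and all }\bx,p,P.
\end{equation}

\begin{mylem}\label{canon}
Under \textbf{(H1)}, $\cA$ is a closed subspace, and there is a linear pair such that each $\ba=(\eta,r)\in\cA$ has slope $(L\eta,\ell\ba)$. Call such a pair \emph{canonical}. For any canonical pair, $G$ is modal with $k$ modes if and only if $\cA$ contains a closed $\bS$-invariant subspace $\cE$ of codimension $k$ in $\cX$. In that case \eqref{modal} and \eqref{mode} hold for this pair, with $\ker\Pi=\cE$.
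\end{mylem}

\begin{proof}
Clearly $\cA$ is a subspace and the slope is linear on it. By \textbf{(H1)},
\[
|G(\bx+\ba,p,0)-G(\bx,p,0)|\le C\big((1+|p|)\|\eta\|+|r|\big).
\]
Hence $|\beta|\le C\|\eta\|$ and $|\gamma|\le C\|\ba\|$. So $\cA$ is closed and $\beta$ depends only on $\eta$. The Hahn--Banach theorem provides $L$ and $\ell$.

For a canonical pair, $G_0$ is invariant under translations by $\cA$. Given $\cE$, let $\Pi$ be the quotient map onto $\cX/\cE\cong\R^k$. Then $G_0$ factors through $\Pi$, and the quotient semigroup has the form $e^{tM}$.

Conversely, suppose that \eqref{modal} and \eqref{mode} hold for some pair. Then $\ker\Pi\subset\cA$, and that pair agrees with the canonical one on $\ker\Pi$. Its trajectories from $\ker\Pi$ remain in $\ker\Pi$, so they are also trajectories of the canonical pair. Take $\cE=\ker\Pi$.
\end{proof}

Finally we record the effect of subtracting a solution of \eqref{lin} from \eqref{sys}. Fix a linear pair. For any continuous curve $\ba(t)=(\eta_t,r(t))$ in $\cX$, $t\in[s,T]$, define the \emph{shifted data} $\fD^{\ba(\cdot)}$ by
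\[
b(\varphi+\eta_t,u)-L\eta_t,\qquad\sigma(\varphi+\eta_t,u),\qquad f(\varphi+\eta_t,y+r(t),z,u)-\ell\ba(t).
\]
Here the elements $\eta_t\in\cC$ need not be the segments of one path. The shifted data are of class $C(1+\sup_t\|\ba(t)\|)$, and their Hamiltonian is
\begin{equation}\label{shiftG}
p\cdot L\varphi+\ell\bx+G_0(\bx+\ba(t),p,P).
\end{equation}

\begin{mylem}\label{transl}
Let $\ba(t)=\bS(t-s)(\eta,0)$, and suppose that $\ba(T)\in\ker\Lambda\times\{0\}$. Then, for all $\varphi$ and $\Psi$,
\[
V^\Psi(s,\varphi+\eta)=V[\fD^{\ba(\cdot)},\Psi](s,\varphi).
\]
\end{mylem}

\begin{proof}
Let $(\eta(\cdot),r(\cdot))$ be the corresponding solution of \eqref{lin}, and let $(X,Y,Z)$ solve \eqref{sys} with initial path $\varphi+\eta$. Then $(X-\eta(\cdot),Y-r,Z)$ solves the shifted system with initial path $\varphi$, the same control and the same terminal function. Since $r(s)=0$, the two utilities agree.
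\end{proof}

\section{Connection between the Hamiltonian and the Dimension of the Value Function}

Our main results are the next two theorems.

\begin{mythm}\label{main}
Let \textbf{(H1)} and \textbf{(A2)} hold. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There is an integer $N$ such that $\liminf_{s\uparrow T}\dim V^\Psi(s,\cdot)\le N$ for every $\Psi\in C_c^\infty(\R^m)$.
\item[(ii)] The Hamiltonian $G$ is modal.
\item[(iii)] There are an integer $N$ and, for each $s\in[0,T)$, a bounded linear map from $\cC$ to $\R^N$ through which $V^\Psi(s,\cdot)$ factors for every uniformly continuous $\Psi$.
\end{enumerate}
If (i) holds, then at most $N+m+2$ modes are needed in (ii). If (ii) holds with $k$ modes, then (iii) holds with $N=k+m+1$.
\end{mythm}

Let $C_0(\R^m)$ be the Banach space of continuous functions which vanish at infinity.

\begin{mythm}\label{generic}
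Let $\Lambda$ satisfy \textbf{(A2)}. There is a dense $G_\delta$ set $\mathcal R\subset C_0(\R^m)$, independent of $b,\sigma,f$, with the following property. For all data satisfying \textbf{(H1)} and \textbf{(H2)}, and for each single $\Psi\in\mathcal R$,
\[
\limsup_{s\uparrow T}\dim V^\Psi(s,\cdot)<\infty\quad\Longleftrightarrow\quad G\text{ is modal}.
\]
\end{mythm}

We begin with a Liouville theorem for Hamiltonians.

\begin{mylem}\label{liouville}
Let \textbf{(H1)} hold, and let $q$ be a polynomial with coefficients in $\cX$. Suppose that
\[
w\longmapsto\int_0^1G(\bx+wq(t),p,P)dt
\]
is affine on $\R$ for all $(\bx,p,P)$. Then $q(t)\in\cA$ for all $t\in[0,1]$.
\end{mylem}

\begin{proof}
Let $F$ be the finite dimensional span of $q([0,1])$. In any basis of $F$ the matrix $\int_0^1qq^\top dt$ is positive definite. Choose a basis in which it is the identity.

Fix $(\bx,p,P)$ and put $g(\ba)=G(\bx+\ba,p,P)$ for $\ba\in F$. The function $w\mapsto\int_0^1g(\ba+wq(t))dt$ is affine for each $\ba$, and the same holds for any mollification of $g$. Differentiating twice at $w=0$ shows that the mollifications are harmonic. Hence $g$ is harmonic.

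A harmonic function which is bounded below by $-C(1+|\ba|)$ is affine, by Harnack's inequality and Liouville's theorem. For $(\bx,p,P)=(0,0,I)$ we have
\[
g(\eta,r)=\max_u\big\{\tfrac12|\sigma(\eta,u)|^2+f(\eta,r,0,u)\big\},
\]
which has such a lower bound. This function is therefore affine, and so
\begin{equation}\label{sqrt}
\max_u|\sigma(\eta,u)|\le C(1+|\ba|)^{1/2},\qquad\ba=(\eta,r)\in F.
\end{equation}
By \eqref{sqrt} and \textbf{(H1)}, $g$ has linear growth for every $(\bx,p,P)$. Thus $g$ is always affine.

Fix $\ba=(\eta,r)\in F$. The derivative of $g$ in this direction is
\[
\Delta(\bx,p,P)=\lim_{w\to+\infty}\frac{G(\bx+w\ba,p,P)}{w}=\lim_{w\to-\infty}\frac{G(\bx+w\ba,p,P)}{w}.
\]
Since $G$ is nondecreasing in $P$, the first limit is nondecreasing in $P$ and the second is nonincreasing. Any two symmetric matrices have a common upper bound, so $\Delta$ does not depend on $P$. For $P=0$, estimate \eqref{sqrt} gives
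\[
G(\bx+w\ba,p,0)=\max_u\big\{p\cdot b(w\eta,u)+f(w\eta,wr,0,u)\big\}+O(|w|^{1/2}),\qquad|w|\to\infty .
\]
This maximum is independent of $\bx$ and convex in $p$. Therefore $\Delta$ is independent of $\bx$. It is convex in $p$ by the first limit and concave by the second. Hence $\Delta=p\cdot\beta+\gamma$, which is \eqref{aff}.
\end{proof}

The functionals on which $V^\Psi$ depends may change with $\Psi$. To deal with this, we test many arguments of $G$ with a single terminal utility. Fix a dense sequence $(\varphi_i,y_i,p_i,P_i)_{i\ge1}$ in $\cC\times\R\times\R^n\times\mathbb S^n$ such that the points $\Lambda\varphi_i$ are distinct. This is possible because the level sets of $\Lambda$ are closed and nowhere dense.

A \emph{probe of order $j$} is a pair $(\Psi,h)$ with $\Psi\in C_c^\infty(\R^m)$ and $0<h<\min\{T,1/j\}$ such that
\begin{equation}\label{probe}
J\Psi(\varphi_i)=(\Psi(\Lambda\varphi_i),p_i,P_i),\qquad\varepsilon(\Psi,\varphi_i,j,h)\le h/j,\qquad i\le j.
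\end{equation}
It is \emph{exact} if also $\Psi(\Lambda\varphi_i)=y_i$ for $i\le j$. Since $\Lambda_0$ is injective, the values $J\Psi(\varphi_i)$, $i\le j$, can be prescribed freely. By Lemma \ref{short}, the second condition in \eqref{probe} holds for all small $h$. The notion of a probe does not involve the data $\fD$.

\begin{mypro}\label{key}
Let \textbf{(H1)} and \textbf{(A2)} hold. Suppose that for every $j$ there are a probe $(\Psi_j,h_j)$ of order $j$ and a function $v_j$ with $\dim v_j\le N$, such that
\begin{equation}\label{approx}
\sup_{\varphi\in\cC}|V^{\Psi_j}(T-h_j,\varphi)-v_j(\varphi)|=o(h_j),\qquad j\to\infty .
\end{equation}
Suppose also that all these probes are exact, or that \textbf{(H2)} holds. Then $G$ is modal with at most $N+m+2$ modes.
\end{mypro}

\begin{proof}
Fix a canonical pair, and let $\pi:\cX\to\cX/\cA$ be the quotient map. We do not yet know that $\cX/\cA$ is finite dimensional. Put
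\[
\cD=\bigcap_{l\ge1}D(\bB^l),\qquad\cD_0=\{\ba\in\cD:\pi\bB^l\ba=0\text{ for all }l\ge0\}.
\]
The space $\cD$ is dense in $\cX$ \cite[Chapter 1]{Paz83}. We claim that
\begin{equation}\label{claim}
\dim(\cD/\cD_0)\le N+m+2 .
\end{equation}
Suppose not. Then there is a subspace $F\subset\cD$ of dimension $N+m+3$ with $F\cap\cD_0=\{0\}$. Steps 1--4 derive a contradiction.

\emph{Step 1. Perturbations which the value function does not see.}

Write $v_j=\tilde v_j\circ\Phi_j$ with $\Phi_j:\cC\to\R^N$ linear. The requirements
\[
r=0,\qquad\Phi_j\eta=0,\qquad\bS(h_j)(\eta,r)\in\ker\Lambda\times\{0\}
\]
amount to $N+m+2$ linear equations. They have a nonzero solution $\ba_j=(\eta^j,0)$ in $F$. Put $s_j=T-h_j$. Whatever the size of $\ba_j$, condition \eqref{approx} gives
\begin{equation}\label{blind}
\sup_{\varphi\in\cC,\ w\in\R}|V^{\Psi_j}(s_j,\varphi+w\eta^j)-V^{\Psi_j}(s_j,\varphi)|=o(h_j).
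\end{equation}

\emph{Step 2. A polynomial limit.}

Since $F$ is finite dimensional and $F\cap\cD_0=\{0\}$, there is $l_0$ such that $\sum_{l\le l_0}\|\pi\bB^l\ba\|$ is a norm on $F$. Rescale $\ba_j$ so that
\begin{equation}\label{norm}
\sum_{l=0}^{l_0}h_j^l\|\pi\bB^l\ba_j\|=1 .
\end{equation}
Then $\|\ba_j\|\le Ch_j^{-l_0}$. The operator $\bB^{l_0+1}$ is bounded on $F$, so Taylor's formula yields
\[
\sup_{0\le t\le1}\Big\|\pi\bS(h_jt)\ba_j-\sum_{l=0}^{l_0}\frac{t^l}{l!}h_j^l\pi\bB^l\ba_j\Big\|\le Ch_j^{l_0+1}\|\ba_j\|\le Ch_j .
\]
The vectors $h_j^l\pi\bB^l\ba_j$ are bounded and lie in the finite dimensional space $\pi\bB^lF$. Pass to a subsequence along which they converge for every $l\le l_0$, and lift the limits to $\cX$. We obtain a polynomial $q$ with coefficients in $\cX$ such that
\begin{equation}\label{poly}
\epsilon_j:=\sup_{0\le t\le1}\|\pi\bS(h_jt)\ba_j-\pi q(t)\|\longrightarrow0,\qquad\pi q\not\equiv0 .
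\end{equation}
The last assertion follows from \eqref{norm}.

\emph{Step 3. Removal of the large part of the perturbation.}

The continuous curve $\bS(h_jt)\ba_j-q(t)$ stays within distance $\epsilon_j$ of $\cA$. Interpolating nearly closest points of $\cA$ on a fine grid, we find a piecewise linear curve $\mathbf c_j$ in $\cA$ within uniform distance $\epsilon_j+1/j$ of it. Put $q_j(t)=\bS(h_jt)\ba_j-\mathbf c_j(t)$. Then $q_j\to q$ uniformly on $[0,1]$.

Fix $w\in\R$, and let $\fD_j$ be the data on $[s_j,T]$ shifted by the curve $wq_j((t-s_j)/h_j)$. This curve differs from $w\bS(t-s_j)\ba_j$ by a curve in $\cA$. Since $G_0$ is invariant under $\cA$, formula \eqref{shiftG} shows that the two shifts have the same Hamiltonian. Lemmas \ref{transl} and \ref{same} now give
\begin{equation}\label{replace}
V^{\Psi_j}(s_j,\varphi+w\eta^j)=V[\fD_j,\Psi_j](s_j,\varphi).
\end{equation}
The curves $q_j$ are uniformly bounded. Hence $\fD_j$ and $\fD$ are both of class $j$ for large $j$.

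\emph{Step 4. The mean value property.}

Fix $i$ and put $\bx_{ij}=(\varphi_i,\Psi_j(\Lambda\varphi_i))$. For large $j$, condition \eqref{probe} bounds the error \eqref{err} at $\varphi_i$ by $h_j/j$, for both $\fD_j$ and $\fD$. Subtract the two expansions and divide by $h_j$. By \eqref{shiftG}, \eqref{blind} and \eqref{replace},
\[
\int_0^1G_0(\bx_{ij}+wq_j(t),p_i,P_i)dt-G_0(\bx_{ij},p_i,P_i)\longrightarrow0 .
\]
We may replace $\bx_{ij}$ by $(\varphi_i,y_i)$. For exact probes these points are equal. Under \textbf{(H2)} we have $(0,1)\in\cA$, so $G_0$ does not depend on $y$. Let $j\to\infty$, and then use the density of the test points and the continuity of $G_0$. We get
\[
\int_0^1G_0(\bx+wq(t),p,P)dt=G_0(\bx,p,P)\qquad\text{for all }w,\bx,p,P.
\]
Since $G-G_0$ is linear in $\bx$, Lemma \ref{liouville} applies and gives $\pi q\equiv0$. This contradicts \eqref{poly} and proves \eqref{claim}.

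\emph{Step 5. Construction of the modes.}

The operator $\bB$ preserves $\cD$ and $\cD_0$. Let $\chi$ be the characteristic polynomial of the induced operator on $\cD/\cD_0$. By the Cayley--Hamilton theorem, $\pi\chi(\bB)=0$ on $\cD$. As $\bS(t)\cD\subset\cD$, the function $\zeta(t)=\pi\bS(t)\ba$ solves the ordinary differential equation $\chi(d/dt)\zeta=0$ for every $\ba\in\cD$. If $\ba\in\cD_0$, then $\zeta$ and all its derivatives vanish at $0$, so $\zeta\equiv0$. Thus $\cD_0$ is contained in
\[
\cE=\{\ba\in\cX:\bS(t)\ba\in\cA\text{ for all }t\ge0\},
\]
which is a closed invariant subspace of $\cA$.

Let $F_0$ be a complement of $\cD_0$ in $\cD$. It is finite dimensional, so $\cE+F_0$ is closed. This sum contains $\cD$, and therefore equals $\cX$. Hence $\cE$ has codimension at most $N+m+2$, and Lemma \ref{canon} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
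Assume (i). Choose $\Psi_j\in C_c^\infty(\R^m)$ with $J\Psi_j(\varphi_i)=(y_i,p_i,P_i)$ for $i\le j$. By (i) and Lemma \ref{short}, there is $h_j$ such that $(\Psi_j,h_j)$ is an exact probe of order $j$ and $v_j:=V^{\Psi_j}(T-h_j,\cdot)$ has dimension at most $N$. Proposition \ref{key} gives (ii).

Assume (ii) and fix $s$. Consider the $k+m+1$ bounded linear conditions
\[
\Pi(\eta,0)=0,\qquad\bS(T-s)(\eta,0)\in\ker\Lambda\times\{0\}.
\]
If $\eta$ satisfies them, the curve $\bS(t-s)(\eta,0)$ lies in $\ker\Pi$. By \eqref{shiftG}, the data shifted by this curve have Hamiltonian $G$. Lemmas \ref{transl} and \ref{same} give $V^\Psi(s,\varphi+\eta)=V^\Psi(s,\varphi)$ for all $\varphi$ and $\Psi$. This is (iii), which clearly implies (i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\mathcal O_j\subset C_0(\R^m)$ be the union, over all probes $(\Psi,h)$ of order $j$, of the open balls with center $\Psi$ and radius $h/j$. The first and second derivatives of a function in $C_c^\infty(\R^m)$ can be given arbitrary values at finitely many points by a change which is arbitrarily small in the supremum norm. To do so, add at each point a quadratic polynomial vanishing there, multiplied by a cutoff with small support. Hence $\mathcal O_j$ is dense. By Baire's theorem, $\mathcal R=\bigcap_j\mathcal O_j$ is a dense $G_\delta$ set.

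Let $\Psi\in\mathcal R$, and suppose that $\dim V^\Psi(s,\cdot)\le N$ for $s$ near $T$. Choose probes $(\Psi_j,h_j)$ of order $j$ with $\|\Psi-\Psi_j\|_\infty<h_j/j$. For large $j$, the functions $v_j=V^\Psi(T-h_j,\cdot)$ have dimension at most $N$; for the other $j$ take $v_j=0$. Then \eqref{approx} follows from \eqref{stab}, and $G$ is modal by Proposition \ref{key}. The converse is contained in Theorem \ref{main}.
\end{proof}

\noindent\textbf{Remark 4.1.} The criterion has to be stated for the Hamiltonian, because the control may cancel the delay. Let $n=d=1$, $U=[0,2\pi]$, $b=\sin(u+\varphi(-\delta))$, $\sigma=1$ and $f=0$. The drift is nonlinear in a point delay, yet $G=|p|+P/2$ is modal with no modes.

\noindent\textbf{Remark 4.2.} Theorem \ref{generic} cannot hold for every $\Psi$, as the case $f=0$, $\Psi=0$ shows. Nor can \textbf{(H2)} be dropped. Take $n=d=1$, $b=0$, $\sigma=1$, $\Lambda\varphi=\varphi(0)$ and
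\[
f=\min\{(|y|-1)^+,1\}\sin\varphi(-\delta).
\]
If $\|\Psi\|_\infty\le1$, then $Y(t)=\E[\Psi(X(T))|\mathcal F_t^s]$, so $\dim V^\Psi(s,\cdot)\le1$. On the other hand, the functional $\varphi(-\delta)$ vanishes on $\cA$. If $G$ were modal, this functional would be a combination of the components of $\Pi$, contrary to Lemma \ref{form}.

\section{The Finite Dimensional HJB Equation}

Let $G$ be modal, with $L,\ell,\Pi,M,\bar G$ as in Definition \ref{defmodal}. Put $\Pi_0=\Pi(\cdot,0)$ and $k_0=\Pi(0,1)$. We extend bounded linear maps on $\cC$ to bounded Borel functions through their representing measures. Let $R$ be the fundamental matrix of $L$, so that $R(t)=0$ for $t<0$ and $R(t)=I+\int_0^tLR_rdr$ for $t\ge0$. With $\Theta=(\Pi_0,\Lambda):\cC\to\R^{k+m}$, define
\[
\begin{aligned}
\Phi_t&=\Theta S(T-t),&\qquad\gamma_t&=\int_0^{T-t}e^{cr}\ell_0S(r)dr,\\
\alpha(t)&=\Theta R_{T-t},&\qquad\beta(t)^\top&=\int_0^{T-t}e^{cr}\ell_0R_rdr .
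\end{aligned}
\]
The vector $\beta$ is continuous on $[0,T]$. So is the matrix $\alpha$, because $\Theta$ has no atom in $[-\delta,0)$ by Lemma \ref{form}. We write $\xi=(\xi',\xi'')\in\R^k\times\R^m$.

\begin{mythm}\label{reduced}
Let \textbf{(H1)} and \textbf{(A2)} hold, let $G$ be modal and let $\Psi$ be Lipschitz. Then
\[
V^\Psi(s,\varphi)=\gamma_s\varphi+v(s,\Phi_s\varphi),
\]
where $v$ is the unique continuous viscosity solution with polynomial growth on $[0,T]\times\R^{k+m}$ of
\begin{equation}\label{hjb}\left\{\begin{aligned}
&v_t+cv+\bar G\big(e^{-(T-t)M}\xi'+vk_0,\ \alpha(t)^\top Dv+\beta(t),\ \alpha(t)^\top D^2v\,\alpha(t)\big)=0,\\
&v(T,\xi)=\Psi(\xi'').
\end{aligned}\right.\end{equation}
\end{mythm}

\begin{proof}
Choose a linear right inverse $\iota=(\iota_1,\iota_2):\R^k\to\cC\times\R$ of $\Pi$, with $\iota k_0=(0,1)$ if $k_0\ne0$. Put
\[
\bar b(\zeta,u)=b(\iota_1\zeta,u)-L\iota_1\zeta,\qquad\bar\sigma(\zeta,u)=\sigma(\iota_1\zeta,u),\qquad\bar f(\zeta,z,u)=f(\iota\zeta,z,u)-\ell\iota\zeta .
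\]
The Hamiltonian formed from these functions is $G_0(\iota\zeta,p,P)=\bar G(\zeta,p,P)$. Since $\iota_1k_0=0$, adding a multiple of $k_0$ to $\zeta$ does not change $\bar b$ or $\bar\sigma$. Consequently the data
\[
L\varphi+\bar b(\Pi_0\varphi,u),\qquad\bar\sigma(\Pi_0\varphi,u),\qquad\ell(\varphi,y)+\bar f(\Pi(\varphi,y),z,u)
\]
satisfy \textbf{(A1)} and have Hamiltonian $G$. By Lemma \ref{same} we may compute $V^\Psi$ with them.

The state equation is now $dX=LX_tdt+d\mathcal I$, where $d\mathcal I=\bar b\,dt+\bar\sigma\,dW$. Let $X^t$ be the path which follows $X$ until time $t$ and solves $\dot\eta(r)=L\eta_r$ afterwards. By variation of constants,
\[
X^t(r)=X^s(r)+\int_s^tR(r-\tau)d\mathcal I(\tau).
\]
By the definitions of $\Phi_t$ and $\gamma_t$,
\[
\xi(t):=\Phi_tX_t=\Theta X^t_T,\qquad e^{ct}\gamma_tX_t+\int_s^te^{cr}\ell_0X_rdr=\int_s^Te^{cr}\ell_0X^t_rdr .
\]
The stochastic Fubini theorem therefore gives
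\[
d\xi=\alpha\,d\mathcal I,\qquad d(\gamma_tX_t)=-(\ell_0X_t+c\gamma_tX_t)dt+\beta\cdot d\mathcal I .
\]

Next, $\bS(T-t)(\varphi,\gamma_t\varphi)=(S(T-t)\varphi,0)$ for every $\varphi$. Applying $\Pi$ and using \eqref{mode}, we obtain
\[
\zeta(t):=\Pi(X_t,\gamma_tX_t)=e^{-(T-t)M}\xi'(t).
\]
Put $\hat Y=Y-\gamma_tX_t$ and $\hat Z=Z-\bar\sigma^\top\beta$. Then $\Pi(X_t,Y)=\zeta+\hat Yk_0$, and $\Pi_0X_t$ differs from $\zeta$ by a multiple of $k_0$. Hence
\[
\left\{\begin{aligned}
d\xi&=\alpha\bar b(\zeta,u)dt+\alpha\bar\sigma(\zeta,u)dW,\\
-d\hat Y&=\big[c\hat Y+\beta\cdot\bar b(\zeta,u)+\bar f\big(\zeta+\hat Yk_0,\hat Z+\bar\sigma(\zeta,u)^\top\beta,u\big)\big]dt-\hat Z\cdot dW,\\
\xi(s)&=\Phi_s\varphi,\qquad\hat Y(T)=\Psi(\xi''(T)).
\end{aligned}\right.
\]
This system has no delay, its data satisfy \textbf{(A1)}, and its HJB equation is \eqref{hjb}. Since $Y(s)=\gamma_s\varphi+\hat Y(s)$, the result follows from Lemma \ref{markov}.
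\end{proof}

We now return to mixed delay. Put $\hat x=(x,y)\in\R^{n+1}$ and $\hat p=(p,-1)$, and let $E$ be the matrix with $E\hat x=x$.

\begin{Corollary}\label{cormixed}
Let \textbf{(H1)} hold, with coefficients depending on $\varphi$ only through \eqref{mixed}. Then $G$ is modal if and only if
\[
G=\hat p\cdot(A_0\hat x+A_1x_1+A_2x_2)+\bar G\big(K(\hat x+Bx_1),p,P\big),\qquad B=e^{\lambda\delta}A_2,
\]
for some function $\bar G$ and matrices $A_0,A_1,A_2,K,M$ such that $EA_0\hat x$ does not involve $y$ and
\begin{equation}\label{matrix}
K(A_0+BE)=MK,\qquad K(A_1-\lambda B)=MKB .
\end{equation}
If $n=1$ and \textbf{(H2)} holds, then $G$ is modal if and only if, for some constants $a_0,a_1,a_2$ and some linear function $\ell$ of $(x,x_1,x_2,y)$, one of the following holds:
\begin{enumerate}
\item[(a)] $G=p(a_0x+a_1x_1+a_2x_2)+\ell+\bar G(p,P)$;
\item[(b)] $G=p(a_0x+a_1x_1+a_2x_2)+\ell+\bar G(x+\theta x_1,p,P)$, where
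\begin{equation}\label{eos}
\theta=e^{\lambda\delta}a_2,\qquad a_1=\theta(a_0+\theta+\lambda).
\end{equation}
\end{enumerate}
\end{Corollary}

\begin{proof}
For the pair $(L,-\ell)=A_0\hat x+A_1x_1+A_2x_2$, the solutions of \eqref{lin} satisfy
\begin{equation}\label{der}
\frac d{dt}(K\hat x+K_1x_1)=(KA_0+K_1E)\hat x+(KA_1-\lambda K_1)x_1+(KA_2-e^{-\lambda\delta}K_1)x_2
\end{equation}
for any matrices $K,K_1$. The variables $\hat x,x_1,x_2$ can be prescribed independently. So $\Pi=K\hat x+K_1x_1$ satisfies \eqref{mode} exactly when $K_1=KB$ and \eqref{matrix} holds. This proves sufficiency.

Conversely, let $G$ be modal, and take a canonical pair and $\Pi$ as in Lemma \ref{canon}. The common kernel of $\hat x,x_1,x_2$ lies in $\cA$ and has zero slope. Hence the pair has the form above.

Let $\mathcal W$ be the space of functionals which are linear combinations both of the components of $(\hat x,x_1,x_2)$ and of the components of $\Pi$. Every bounded functional vanishing on $\cA$ belongs to $\mathcal W$. Thus the common kernel of $\mathcal W$ lies in $\cA$. By Lemma \ref{form}, no element of $\mathcal W$ involves $x_2$. By \eqref{der} and \eqref{mode}, the derivative along \eqref{lin} of an element of $\mathcal W$ is again in $\mathcal W$. We may therefore replace $\Pi$ by a basis of $\mathcal W$, and the first assertion follows.

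Under \textbf{(H2)} we have $(0,1)\in\cA$. Since $L$ does not involve $y$, the same argument applies to the subspace $\mathcal W'$ of elements of $\mathcal W$ which do not involve $y$. Let $n=1$ and $L=a_0x+a_1x_1+a_2x_2$. The coefficient of $x_2$ in \eqref{der} must vanish, so $\mathcal W'$ consists of multiples of $x+\theta x_1$. If $\mathcal W'=\{0\}$, we get (a). Otherwise the derivative $(a_0+\theta)x+(a_1-\lambda\theta)x_1$ is a multiple of $x+\theta x_1$. This is equivalent to \eqref{eos} and gives (b).
\end{proof}

In both cases Theorem \ref{reduced} applies with $\Lambda=(x,x_1)$. Thus every Lipschitz terminal utility $\phi(x,x_1)$ is covered, and it need not be a function of $x+\theta x_1$. The reduced variables are then time-dependent averages of the path.

\begin{Corollary}\label{corkernel}
Let \textbf{(H1)} hold, with coefficients depending only on $\varphi(0)$, $\varphi(-\delta)$ and $\int_{-\delta}^0\rho(\tau)\varphi(\tau)d\tau$, where $\rho$ is an integrable matrix kernel. Suppose that this average enters nonlinearly, in the sense that $\int\rho\eta\,d\tau=0$ whenever $(\eta,0)\in\cA$ and $\eta(0)=\eta(-\delta)=0$. If $G$ is modal, then $\rho(\tau)=C_1e^{\tau C_2}C_3$ almost everywhere, for some constant matrices $C_1,C_2,C_3$.
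\end{Corollary}

\begin{proof}
Take a canonical pair and $\Pi$ as in Lemma \ref{canon}, and let $\psi,\nu$ be as in Lemma \ref{form}. By hypothesis, $\int\rho\varphi\,d\tau$ is a linear function of $\Pi_0\varphi$, $\varphi(0)$ and $\varphi(-\delta)$. Comparing densities gives $\rho=C_1\psi$. As in the previous proof, $L$ and $\ell_0$ are linear functions of the three arguments of the coefficients. So on $(-\delta,0)$ the measure $\nu$ has density $C_4\rho$ for some matrix $C_4$. It follows that $\psi'=(C_4C_1-M)\psi$ there.
\end{proof}

\noindent\textbf{Remark 5.1.} Consider the wealth equation with memory
\[
dX=(r_0X+\mu_1X_1+\mu_2X_2+\mu_0\varpi)dt+\sigma_0\varpi\,dW,\qquad f=0,\quad\sigma_0\ne0,
\]
where $X_1,X_2$ are the delay terms in \eqref{mixed} and $\varpi$ is the amount held in the risky asset. If $\varpi$ ranges over a fixed compact interval, then (a) holds for all parameter values. If instead $\varpi=uX$ with $u\in[0,1]$, then $G(\bx,0,1)=\sigma_0^2x^2/2$. This excludes (a) and forces $\theta=0$ in (b). So in the second model $G$ is modal only when $\mu_1=\mu_2=0$.

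\section{Concluding Remarks}

For autonomous Lipschitz systems with a compact control set, the question of Larssen and Risebro has an exact answer when finite dimensionality means dependence on a bounded number of linear functionals, for all terminal utilities. Every such reduction comes from finitely many eigenmodes of a linear delay equation. In particular, suppose that the hypothesis $V=V(s,x,x_1)$ of \cite{MS19} holds for all smooth terminal utilities of a given index or, under \textbf{(H2)}, for one utility in $\mathcal R$. Then the Hamiltonian must have the form in Corollary \ref{cormixed}.

Several cases are not covered. We have not treated time-dependent coefficients, unbounded control sets or coefficients that are not globally Lipschitz, which occur in the examples of \cite{KM73,LR03,BR05,CPY11}. The necessity proof uses a bound on the dimension as $s\uparrow T$, and we do not know whether finite dimensionality at one fixed initial time is enough. Special terminal utilities outside $\mathcal R$ may also admit reductions when the Hamiltonian is not modal.

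\end{document}
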